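\documentclass[aps,prl,reprint,nofootinbib,floatfix]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathcal E}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Entangling power of a fixed number of neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entangling power of an encoder-decoder network is known when the decoder may be any polynomial of a given degree, but such a decoder can require exponentially many neurons. Here we ask how much entanglement $m$ neurons can generate. For every polynomial activation of degree $d\ge2$ we calculate the largest Schmidt rank exactly, in terms of partitions into powers of $d$. We then show that the largest entanglement entropy is $\frac12m^2\ln d-\Theta(m\log m)$, quadratic in the number of neurons. In particular, $\sqrt{2n}+\Theta(\log n)$ quadratic neurons are necessary and sufficient to represent $n$ Bell pairs at any fixed fidelity below one. The leading term is attained even with affine encoders. Across any cut, graph states and Jastrow states need only $O(\sqrt{n\log n})$ decoder neurons.
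\end{abstract}

\maketitle

\paragraph*{\textbf{Introduction.}}
A variational wavefunction can describe a quantum state only if it can hold the entanglement of that state. For matrix-product states the cost is known exactly: the entropy across a cut is at most the logarithm of the bond dimension, and this value is attained. For neural quantum states~\cite{Carleo}, the most basic resource is the number of neurons, and one would like an equally sharp relation.

Existing results suggest that this relation is roughly linear. Volume-law states of $n$ spins have been built from $O(n)$ hidden units~\cite{Deng}. Paul~\cite{Paul} proved that $m$ nonlinearities give entropy $S=O(m\log n)$, provided that the network is analytic and bounded on a complex neighborhood independent of $n$. Under that hypothesis a volume law needs $\Omega(n/\log n)$ neurons. Depth can change the picture~\cite{Levine19}. For perceptrons of width $W$ and depth $L$ with activations of degree $d$, Ref.~\cite{Paul} gives the bound $S\lesssim 2WL\ln d$. For sufficiently deep polynomial self-attention networks, Levine \textit{et al.}~\cite{Levine20} showed that the logarithm of the Schmidt rank does scale as width times depth. A large rank, however, does not imply a large entropy.

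Recently, Wang, Paul and Fu~\cite{WPF} studied wavefunctions $f(x,y)=g(\phi_A(x),\phi_B(y))$ with arbitrary encoders $\phi_{A,B}$ into $\C^K$. They defined the entangling power $\E=e^{S_{\max}}$ of a class of decoders $g$, and found $\E=\binom{K+p}{p}$ for the class of all polynomials of degree $p$ in each argument. This class has $\E^2$ free coefficients, so most of its members are not small networks. They also represented $n$ Bell pairs by a decoder with $O(n)$ quadratic neurons and depth $O(\log n)$.

This raises the question that we study: what is the entangling power of a decoder with a given number of neurons? Conversely, how few neurons suffice for $n$ Bell pairs?

In this work we answer both questions to leading order, for every polynomial activation of degree $d\ge2$. Optimized over all wirings, the entangling power of $m$ neurons obeys
\begin{equation}
\log_d\E(m)=\frac{m^2}{2}-\Theta(m\log m).
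\label{eq:main}
\end{equation}
We also obtain an exact formula for the largest Schmidt rank. For quadratic neurons, the cost of $n$ Bell pairs is asymptotically $\sqrt{2n}$.

\paragraph*{\textbf{Neural decoders.}}
An architecture $\Gamma$ is a directed graph on neurons $1,\dots,m$, with edges $i\to j$ only for $i<j$. Given an activation $\sigma$ and complex weights $c_{ji}$, it computes
\begin{equation}
\begin{aligned}
z_j&=\sigma\Bigl(u_j+v_j+\sum_{i\to j}c_{ji}z_i\Bigr),\\
f&=u_0+v_0+\sum_jc_{0j}z_j .
\end{aligned}
\label{eq:net}
\end{equation}
The latent variables $u_j(x)$ and $v_j(y)$ are arbitrary complex functions on two finite configuration sets. Any affine function of two latent vectors is a function of $x$ plus a function of $y$. Hence Eq.~\eqref{eq:net} covers every feedforward decoder with this activation, including biases, skip connections and any latent width (compare the feature reduction of Ref.~\cite{Paul}).

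We write $\E(\Gamma)$ for the supremum of $e^S$ over the states so obtained, and $\E(m)$ for its maximum over architectures with $m$ neurons. The \textit{height} $h_j$ of neuron $j$ is the number of neurons on the longest directed path starting at $j$. The depth is $\max_jh_j$, and the \textit{total height} is
\begin{equation}
H=\sum_{j=1}^mh_j\le\frac{m(m+1)}2 ,
\end{equation}
with equality for the chain $1\to2\to\cdots\to m$.

\paragraph*{\textbf{Maximally entangled example.}}
A simple construction shows where the square root comes from. Up to normalization, $n$ Bell pairs have the wavefunction $\delta_{xy}$ on $n$-bit strings. Cut $x$ and $y$ into $k$ blocks of at most $q=\lceil n/k\rceil$ bits, read the blocks as integers $X_j$ and $Y_j$, and take
\begin{equation}
f(x,y)=\Bigl[1-\frac{1}{k4^q}\sum_{j=1}^k(X_j-Y_j)^2\Bigr]^{2^T}.
\label{eq:example}
\end{equation}
This uses $k$ quadratic neurons to compare the blocks and $T$ more to amplify the result. We have $f=1$ for $x=y$, and $0\le f\le\exp(-2^T/k4^q)$ otherwise. Thus $T=2q+O(\log n)$ gives exponentially small infidelity, and $k\simeq\sqrt{2n}$ gives $2\sqrt{2n}+O(\log n)$ neurons in total.

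In Eq.~\eqref{eq:example} each neuron either compares or amplifies. We now show that a neuron can do both at once, which halves the count, and that no wiring does better.

\paragraph*{\textbf{Polynomial activations.}}
Let $b(k)$ be the number of partitions of $k$ into powers of $d$, with $b(0)=1$.

\medskip
\noindent\textbf{Theorem.}
Let $\sigma$ be any polynomial of degree $d\ge2$. The largest Schmidt rank generated by $m$ neurons is exactly
\begin{equation}
R(m)=\sum_{k=0}^{d^m}b\bigl(\min\{k,\,d^m-k\}\bigr).
\label{eq:rank}
\end{equation}
The entangling power satisfies Eq.~\eqref{eq:main}. For any fixed fidelity $0<F<1$, the least number of neurons representing $n$ Bell pairs is
\begin{equation}
m_{\min}=\sqrt{\frac{2n}{\log_2d}}+\Theta(\log n).
\label{eq:mmin}
\end{equation}

\medskip
For $d=2$, Eq.~\eqref{eq:rank} gives $R=3,6,16,62,368,3454,\dots$. By comparison, inserting $K=m+1$ and $p=d^m$ into the formula of Ref.~\cite{WPF} bounds $\log_d\E$ by about $m^2$, twice the true value.

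We first prove the upper bound on the rank. Give $u_j$ and $v_j$ the weight $d^{j-1}$ for $j\ge1$, and give $u_0,v_0$ the weight $d^m$. By induction, $z_j$ has weighted degree at most $d^j$, so $f$ has weighted degree at most $d^m$. In each monomial of $f$, either the $u$-part has weight at most $d^m/2$, or the $v$-part has weight below $d^m/2$. Collect the monomials of the first kind by their $u$-part and the others by their $v$-part. This writes $f$ as a sum of at most
\begin{equation}
\sum_{k\le d^m/2}b(k)+\sum_{k<d^m/2}b(k)=R(m)
\label{eq:upper}
\end{equation}
product functions.

We next outline the lower bounds, which are proved in full in the Supplemental Material. The rank $R(m)$ is attained by the chain
\begin{equation}
G_m(w)=\bigl(\cdots\bigl((w_1^d+w_2)^d+w_3\bigr)^d\cdots+w_m\bigr)^d
\label{eq:chain}
\end{equation}
with $w=u+v$. Its rank is the dimension of the span of all partial derivatives of $G_m$, a standard measure in algebraic complexity~\cite{NW}. For powers of a nondegenerate quadratic form, this dimension is maximal by a positivity argument of Reznick~\cite{Reznick}; see Refs.~\cite{GL,FJM} for other families. We use positivity in a similar way, removing one neuron at a time with orthogonal polynomials.

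The entropy needs a different argument, since the Schmidt coefficients of a high-rank state may be very uneven. We let the signal passed between neurons be a point $z$ of the unit disk, with $z=1$ meaning that no mismatch between $x$ and $y$ has been found. Each neuron receives new complex numbers $s(x)$ and $t(y)$. We arrange that it multiplies the defect $1-|z|^2$ by almost $d$, up to saturation, and adds a term of order $|s-t|^2$. A mismatch entering at height $h$ is then amplified by about $d^h$. That neuron can therefore resolve a spacing $d^{-h/2}$ in the plane, and so compare $d^h$ different values. The whole network compares $d^H$ configurations.

This argument applies to every architecture. If $\Gamma^+$ denotes $\Gamma$ followed by a chain of $O(\log m)$ further neurons, then
\begin{equation}
\E(\Gamma)\le2d^H,\qquad \E(\Gamma^+)\ge\tfrac14d^H.
\label{eq:height}
\end{equation}
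In this sense, \textit{each neuron contributes its height times $\ln d$ to the entropy}. The best architecture with $m$ neurons and depth at most $L\le m$ has
\begin{equation}
\log_d\E=mL-\tfrac12L^2+O(m\log m).
\label{eq:depth}
\end{equation}
It matters that later neurons also read the latent variables. If only the first layer does, the entropy is at most $\frac14(m+1)^2\ln d+\ln2$, about half the optimum.

\paragraph*{\textbf{Neural-network implementation.}}
So far the encoders have been free of charge, and one may suspect that they do most of the work. For Bell pairs and $\sigma(z)=z^2$ they are not needed. A second construction, based on the logistic map, uses
\begin{equation}
m=\sqrt{2n}+O(n^{1/4}\log n)
\end{equation}
neurons, with encoders that are \textit{affine} in the spins. It is thus an ordinary feedforward wavefunction on $2n$ spins, with nearly maximal entanglement and the optimal number of nonlinearities to leading order. This is far below $n/\log n$, so the uniform analyticity hypothesis of Ref.~\cite{Paul} cannot be dropped, even for one fixed quadratic activation.

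The saving extends to other states. For any two-body Jastrow wavefunction $\exp\sum_{ab}J_{ab}s_as_b$ on $n$ spins, with polynomially bounded complex couplings, and for any cut, $O(\sqrt{n\log n})$ decoder neurons reproduce all amplitudes to inverse-polynomial relative error. The same holds for all graph states. Here the encoders are again unrestricted.

If the Bell state is required exactly and at depth $O(\log n)$, as in Ref.~\cite{WPF}, the optimal number of quadratic neurons is $\Theta(n/\log n)$. Finally, polynomials are the only entire activations for which our question has a finite answer. With any other entire activation, two neurons already have infinite entangling power.

In conclusion, the entanglement available to a network with polynomial activations grows as the square of its number of neurons, and is governed by the total height of its wiring. Our optimal constructions use complex weights and latent variables carrying $O(\sqrt n)$ bits each. Trading size for precision is familiar in learning theory~\cite{KS}, and we make no claim about trainability. We have not determined the coefficient of $m\log m$ in Eq.~\eqref{eq:main}. The cost of an \textit{exact} Bell state at unrestricted depth also remains open, between $\sqrt{2n}$ and $O(n/\log n)$.

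\clearpage
\onecolumngrid

\begin{center}
{\large\bf Supplemental Material:\\[2mm]
Entangling power of a fixed number of neurons}
\end{center}

We now give complete proofs. The theorem of the main text consists of Theorem~\ref{thm:rank} and Corollaries~\ref{cor:power} and~\ref{cor:bell}. Unless stated otherwise, $\sigma$ is a polynomial of degree $d\ge2$, and constants may depend on $d$.

It suffices to carry out the constructions for $\sigma(z)=z^d$. Indeed, if $\sigma$ has leading coefficient $\sigma_d$, then $\sigma(rz)/(\sigma_dr^d)\to z^d$ locally uniformly as $r\to\infty$, and both rescalings can be absorbed into the weights and encoders. Every amplitude matrix obtained with $z^d$ is therefore a limit of matrices obtained with $\sigma$ on the same architecture. Lower bounds on the rank and strict error bounds persist for large $r$.

\begin{theorem}[Exact Schmidt rank]
\label{thm:rank}
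The largest Schmidt rank generated by $m$ neurons is the number $R(m)$ in Eq.~\eqref{eq:rank}. Moreover,
\begin{equation}
R(m)\le \frac{2^{m+1}\,d^{m(m+1)/2}}{m!}.
\label{eq:volume}
\end{equation}
\end{theorem}

\begin{proof}
Equation~\eqref{eq:upper} shows that the rank is at most $R(m)$. For the converse we use the chain~\eqref{eq:chain}. For a polynomial $P(\xi_1,\dots,\xi_m)$, put $\Lambda_m(P)=[P(\partial)G_m](0)$. Give $\xi_j$ the weight $d^{j-1}$, and let $V^m_k$ be the span of the monomials of weight $k$. We claim that, for nonnegative integers $c$ and $k\le k'$ with $c+k+k'=d^m$,
\begin{equation}
\text{the pairing }(P,Q)\mapsto\Lambda_m(\xi_1^cPQ)\text{ on }V^m_k\times V^m_{k'}\text{ has rank }\dim V^m_k .
\label{eq:claim}
\end{equation}
For $m=1$, both spaces are one-dimensional and $\Lambda_1(\xi_1^d)=d!\ne0$.

Let $m\ge2$, and regard $\Lambda_{m-1}$ and $V^{m-1}$ as referring to the variables $\xi_2,\dots,\xi_m$. We have $G_m(w)=G_{m-1}(w_2+w_1^d,w_3,\dots,w_m)$. Taylor expansion in $w_1^d$ gives, for every polynomial $A(\xi_2,\dots,\xi_m)$,
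\begin{equation}
\Lambda_m(\xi_1^{dl}A)=\frac{(dl)!}{l!}\,\Lambda_{m-1}(\xi_2^lA).
\label{eq:recursion}
\end{equation}
By the Gauss multiplication formula,
\begin{equation*}
\frac{(dl)!}{l!}=d^{dl}\prod_{a=1}^{d-1}\frac{\Gamma(l+a/d)}{\Gamma(a/d)}=\langle X^l\rangle ,
\end{equation*}
where $X$ is $d^d$ times a product of independent gamma random variables with shapes $1/d,\dots,(d-1)/d$.

Write $k=r+dq$ and $k'=r'+dq'$ with $0\le r,r'<d$. Then $q\le q'$, and $c+r+r'=de$ for an integer $e\ge0$ with $e+q+q'=d^{m-1}$. Since $X$ is positive and has infinite support, there are monic real polynomials $\pi_i$ of degree $i$ such that
\begin{equation*}
\langle X^e\pi_i(X)\pi_j(X)\rangle=N_i\delta_{ij},\qquad N_i>0 .
\end{equation*}
Put $\Pi_i=\xi_2^i\,\pi_i(\xi_1^d/\xi_2)$. This is a polynomial of weight $di$ whose leading term in $\xi_1$ is $\xi_1^{di}$. Hence
\begin{equation*}
V^m_k=\bigoplus_{i=0}^q\xi_1^r\,\Pi_i\,V^{m-1}_{q-i},\qquad
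V^m_{k'}=\bigoplus_{j=0}^{q'}\xi_1^{r'}\Pi_j\,V^{m-1}_{q'-j}.
\end{equation*}
Expanding $\Pi_i\Pi_j$ and applying Eq.~\eqref{eq:recursion} term by term,
\begin{equation*}
\Lambda_m\bigl(\xi_1^{de}\,\Pi_i\Pi_jAA'\bigr)
=\langle X^e\pi_i(X)\pi_j(X)\rangle\,\Lambda_{m-1}\bigl(\xi_2^{e+i+j}AA'\bigr).
\end{equation*}
The pairing is therefore block diagonal. Its $i$th block is $N_i$ times the pairing for $m-1$ with parameters $(e+2i,\,q-i,\,q'-i)$, which sum to $d^{m-1}$. By induction this block has rank $\dim V^{m-1}_{q-i}$. Summing over $i\le q$ proves~\eqref{eq:claim}.

The coefficient of $u^\alpha v^\beta$ in $G_m(u+v)$ is $\Lambda_m(\xi^{\alpha+\beta})/(\alpha!\beta!)$. As $G_m$ is weighted homogeneous, the coefficient matrix splits into blocks of weights $(k,d^m-k)$. For $k\le d^m/2$ we have $\dim V_k^m=b(k)$. So~\eqref{eq:claim} with $c=0$, and its transpose, show that this matrix has rank $R(m)$. Distinct monomials are linearly independent on a suitable finite set of points. Evaluating $G_m(u+v)$ on such sets gives a state of Schmidt rank $R(m)$.

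Finally, $R(m)$ is at most twice the number of $\alpha\in\mathbb Z_{\ge0}^m$ with $\sum_j\alpha_jd^{j-1}\le d^m/2$. The unit cubes based at these points lie in the simplex $\{\alpha\ge0:\sum_j\alpha_jd^{j-1}\le2d^m\}$, of volume $2^md^{m(m+1)/2}/m!$. This gives Eq.~\eqref{eq:volume}. (Finer asymptotics of $b$ go back to Mahler~\cite{Mahler}.)
\end{proof}

The next lemma describes a neuron that compares and amplifies at the same time.

\begin{lemma}[One neuron]
\label{lem:disk}
For $0<\mu\le1/4$ and $s,t\in\C$, define
\begin{equation}
\Phi_{s,t}(z)=\bigl(\mu+(1-\mu)z+s+\bar t\,\bigr)^d+\chi(s)+\overline{\chi(t)},\qquad
\chi(s)=\frac{1-(1+2\Re s)^d}{2}-i\Im s .
\end{equation}
Then $\Phi_{s,s}(1)=1$. There is $c\in(0,1]$, depending only on $d$, such that for $|z|\le1$ and $|s|,|t|\le c\mu$,
\begin{equation}
1-|\Phi_{s,t}(z)|^2\ge\min\Bigl\{\frac\mu2,\ \lambda\,(1-|z|^2)+\frac12|s-t|^2\Bigr\},\qquad\lambda=(1-\mu)^3d .
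\label{eq:disk}
\end{equation}
\end{lemma}

\begin{proof}
Write $w=\mu+(1-\mu)z=1-\rho+i\theta$, $\alpha=\Re(s+t)$ and $s-t=\beta+i\eta$, with all five parameters real. Then
\begin{equation*}
\Phi=\bigl(1+\alpha-\rho+i(\theta+\eta)\bigr)^d+1-\tfrac12\bigl[(1+\alpha+\beta)^d+(1+\alpha-\beta)^d\bigr]-i\eta ,
\end{equation*}
which equals $1$ when $z=1$ and $s=t$. Consider the real polynomial
\begin{equation*}
E(\rho,\theta,\alpha,\beta,\eta)=|w|^{2d}-|\Phi|^2-(d-1)\eta^2-d(d-1)\beta^2 ,
\end{equation*}
whose coefficients depend only on $d$. Assign order $2$ to $\rho$, order $1$ to $\theta,\beta,\eta$, and order $0$ to $\alpha$. We use three facts.

(i) Every monomial of $E$ has order at least $2$. Indeed, for both $\Phi$ and $w^d$, the part of order $0$ is $1$ and the part of order $1$ is purely imaginary.

(ii) Every monomial of $E$ not containing $\alpha$ has order at least $3$. Indeed, at $\alpha=0$ the part of order $2$ of $1-|\Phi|^2$ is
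\begin{equation*}
2d\rho+d(d-1)\bigl[(\theta+\eta)^2+\beta^2\bigr]-\bigl(d\theta+(d-1)\eta\bigr)^2
=d(2\rho-\theta^2)+(d-1)\eta^2+d(d-1)\beta^2 ,
\end{equation*}
while that of $1-|w|^{2d}$ is $d(2\rho-\theta^2)$.

(iii) $E$ vanishes at $\alpha=\beta=\eta=0$, where $\Phi=w^d$.

It follows that each monomial of $E$ is one of $\alpha,\beta,\eta$ times a monomial of order at least $2$. Since $|w|\le1$, we have $0\le\rho\le2$ and $\theta^2\le2\rho$. Also $|\alpha|,|\beta|,|\eta|\le2c\mu$. Hence $|E|\le Cc\mu\,(\rho+|s-t|^2)$ with $C=C(d)$. Choosing $c\le\min\{1,1/(8C)\}$, we obtain
\begin{equation}
1-|\Phi|^2\ge1-|w|^{2d}-\frac{\mu\rho}{8}+\frac12|s-t|^2 .
\label{eq:almost}
\end{equation}

Put $\tau=1-|w|^2$. Expanding $|w-\mu|^2=(1-\mu)^2|z|^2$ gives
\begin{equation*}
\tau=(1-\mu)^2(1-|z|^2)+2\mu\rho .
\end{equation*}
If $\tau\le\mu/d$, then
\begin{equation*}
1-|w|^{2d}\ge d\tau-\tbinom d2\tau^2\ge(1-\mu)d\tau\ge\lambda(1-|z|^2)+\mu\rho ,
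\end{equation*}
and Eq.~\eqref{eq:almost} gives the second entry of the minimum. If $\tau>\mu/d$, monotonicity in $\tau$ gives $1-|w|^{2d}\ge(1-\mu)\mu\ge3\mu/4$. Since $\rho\le2$, Eq.~\eqref{eq:almost} then gives the first entry.
\end{proof}

By a \textit{tail} of length $T$ we mean a chain of $T$ additional neurons, the first of which reads all neurons of height one.

\begin{theorem}[Total height]
\label{thm:height}
Let $\Gamma$ have $m$ neurons and total height $H$. Every state generated by $\Gamma$ has Schmidt rank at most $2d^H$. Conversely, for $0<\varepsilon\le1/3$, the architecture $\Gamma$ with a tail of length
\begin{equation}
T=3\log_dm+\log_d\ln(1/\varepsilon)+O(1)
\end{equation}
generates an $f$, on $d^H$ configurations per side, with $|f(x,y)-\delta_{xy}|<\varepsilon$ for all $x,y$.
\end{theorem}

\begin{proof}
Give $u_j$ the weight $d^{-h_j}$ for $j\ge1$, and treat $v$ as constant. An edge $i\to j$ implies $h_i\ge h_j+1$, so by induction $z_j$ has weighted degree at most $d^{1-h_j}\le1$. Every monomial $u^\alpha$ of $f-u_0$ thus satisfies $\sum_j\alpha_jd^{-h_j}\le1$. Either $\alpha_j<d^{h_j}$ for all $j$, or $u^\alpha$ is one of $m$ pure powers. The rank is therefore at most $d^H+m+1\le2d^H$. If only some neurons read the latent variables, the same count applies with $m$ and $H$ restricted to them. When these form a first layer of width $W$ in a network of depth $L$, the restricted sum is at most $WL\le(m+1)^2/4$, as quoted in the main text.

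For the converse, let each neuron of height $h\ge2$ keep one outgoing edge, to a neuron of height $h-1$, and set the weights of all other edges to zero. This leaves a forest whose roots are the neurons of height one. Let $n_j$ be the number of neurons in the subtree ending at $j$, including $j$.

Put $\mu=1/(6m)$, so that $\lambda\ge1$ and $\lambda^{h-1}\ge d^{h-1}/2$ for $h\le m$. From a square grid, choose a set $\mathcal S_j$ of $d^{h_j}$ points in the disk $|s|\le c\mu$ with mutual distances at least $c\mu d^{-h_j/2}$. Label the configurations by $x=(s_j)$ and $y=(t_j)$ in $\prod_j\mathcal S_j$, and define along the forest
\begin{equation}
Z_j=\Phi_{s_j,t_j}\Bigl(\frac{1+\sum_{i\to j}n_iZ_i}{n_j}\Bigr),\qquad
Z=\frac1m\sum_{\text{roots }r}n_rZ_r,\qquad f=Z^{d^T}.
\end{equation}
This has the form~\eqref{eq:net}. Neuron $j$ computes the $d$th power in $\Phi_{s_j,t_j}$, and the one-sided terms $\chi(s_j)$ and $\overline{\chi(t_j)}$ are absorbed into the latent variables of the next neuron.

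If $x=y$, then all $Z_j$ equal $1$, and so does $f$. In general, the argument of $\Phi_{s_j,t_j}$ is a convex combination of $1$ and the $Z_i$. By induction, Lemma~\ref{lem:disk} and convexity of $|z|^2$ show that $|Z_j|\le1$ and that $\Delta_j=n_j(1-|Z_j|^2)$ satisfies
\begin{equation*}
\Delta_j\ge\min\Bigl\{\frac\mu2,\ \lambda\sum_{i\to j}\Delta_i+\frac12|s_j-t_j|^2\Bigr\}.
\end{equation*}
Suppose $s_j\ne t_j$. Following the $h_j-1$ edges from $j$ to its root $r$, we find
\begin{equation*}
\Delta_r\ge\min\Bigl\{\frac\mu2,\ \frac12\lambda^{h_j-1}c^2\mu^2d^{-h_j}\Bigr\}\ge\frac{c^2\mu^2}{4d}.
\end{equation*}
Hence $1-|Z|^2\ge\Delta_r/m\ge c'/m^3$, with $c'=c^2/(144d)$. Thus $|f|^2\le\exp(-c'd^T/m^3)$, which is below $\varepsilon^2$ for the stated $T$.
\end{proof}

\begin{corollary}[Entangling power]
\label{cor:power}
Equations~\eqref{eq:main}, \eqref{eq:height} and~\eqref{eq:depth} hold.
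\end{corollary}

\begin{proof}
The quantity $e^S$ never exceeds the Schmidt rank, so $\E(\Gamma)\le2d^H$. Now apply Theorem~\ref{thm:height} with $D=d^H$ and $\varepsilon=1/(3D)$. As $H\le m^2$, the tail has length $T=O(\log m)$. The matrix $f$ differs from the identity by at most $1/3$ in operator norm, so its singular values lie in $[2/3,4/3]$. Each Schmidt probability is then at most $4/D$, and $e^S\ge D/4$. This proves Eq.~\eqref{eq:height}.

A chain of $m-T$ neurons with its tail gives $\log_d\E(m)\ge m^2/2-O(m\log m)$. Equation~\eqref{eq:volume} gives $\log_d\E(m)\le m^2/2-m\log_dm+O(m)$. Together these prove Eq.~\eqref{eq:main}.

At depth $L$, each of the heights $1,\dots,L$ occurs, so $H\le mL-L(L-1)/2$. This bound increases with $L\le m$, and is attained when $m-L+1$ neurons feed a chain of $L-1$ others. For $L>T$, use this wiring with $m-T$ neurons and depth $L-T$, and append the tail. This proves Eq.~\eqref{eq:depth}. For $L\le T$, its lower bound is trivial.
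\end{proof}

\begin{corollary}[Bell state]
\label{cor:bell}
Fix $0<F<1$ and put $\nu=n/\log_2d$. The least number of neurons reaching fidelity $F$ with $n$ Bell pairs satisfies
\begin{equation}
\sqrt{2\nu}+\tfrac12\log_dn-O(1)\le m_{\min}\le\sqrt{2\nu}+O(\log n).
\end{equation}
The upper bound also holds for fidelity $1-2^{-n}$.
\end{corollary}

\begin{proof}
A state of Schmidt rank $R$ has fidelity (squared overlap) at most $R/D$ with a maximally entangled state of rank $D$. Hence $F2^n\le R(m)$. By Eq.~\eqref{eq:volume}, for some constant $C=C(d,F)>0$,
\begin{equation*}
2\nu\le m^2-2m\log_dm+2Cm\le(m-\log_dm+C)^2 .
\end{equation*}
Thus $m\ge\sqrt{2\nu}+\log_dm-C$, which gives the lower bound.

A chain of $\lceil\sqrt{2\nu}\,\rceil$ neurons has $d^H\ge2^n$. Apply Theorem~\ref{thm:height} with $\varepsilon=4^{-n}$, and keep the same $2^n$ configurations on each side. The infidelity is at most $2^{-n}\sum_{x,y}|f(x,y)-\delta_{xy}|^2\le2^n\varepsilon^2\le2^{-n}$.
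\end{proof}

The encoders above are nonlinear, through $\chi$. To remove this nonlinearity we replace the disk by an interval. Each neuron then compares only one real number, but the amplification at the end of the interval is nearly $4$ instead of $2$, so the number of bits compared is the same.

\begin{theorem}[Affine encoders]
\label{thm:affine}
Let $\sigma(z)=z^2$. There is a network with $\sqrt{2n}+O(n^{1/4}\log n)$ neurons, with encoders affine in $x,y\in\{0,1\}^n$, such that $|f(x,y)-\delta_{xy}|\le4^{-n}$ for all $x,y$.
\end{theorem}

\begin{proof}
Set
\begin{equation*}
M=\lceil\sqrt{2n}\,\rceil,\quad\ell=\max\{12,\lceil\sqrt M\,\rceil\},\quad\mu=1/\ell,\quad
J=\lceil3\log_2\ell\rceil\le\ell,\quad B=2\ell^{2\ell+5},\quad\gamma=(4B)^{-2}.
\end{equation*}
As $M(M+1)/2\ge n$, we can cut the bits into $M$ blocks, the $k$th having at most $k$ bits. Read them as integers $X_k$ and $Y_k$. Starting from $\zeta=0$, apply steps of the form
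\begin{equation}
\zeta\mapsto\zeta'=r\bigl[\zeta-(\zeta+i\eta)^2\bigr].
\end{equation}
Each step costs one neuron, because $\zeta$ is a linear combination of earlier outputs. There are $M$ \textit{active} steps, with $r=4(1-2\mu)$. The $k$th of these, counted from the end, has $\eta=\gamma2^{-k}(X_k-Y_k)$, which is affine in the bits and satisfies $|\eta|\le\gamma$. A \textit{resting} step has $r=2$ and $\eta=0$. Arrange the steps in at most $\ell$ rounds, each consisting of at most $\ell$ active steps followed by $J$ resting steps.

If $x=y$, then $\zeta$ stays zero. For $x\neq y$ we compare $\zeta$ with the real orbit $\tau\mapsto\tau'=r[\tau(1-\tau)+\eta^2]$, also started at zero.

\textit{Growth of the real orbit.} Since $4\gamma^2\le\mu$, the orbit stays in $[0,1-\mu]$. On this interval $\tau(1-\tau)\ge(1-\mu)\min\{\tau,\mu\}$. An active step therefore gives $\tau'\ge4(1-3\mu)\min\{\tau,\mu\}$, and a resting step gives $\tau'\ge\min\{\tau,\mu\}$. In particular, once $\tau\ge\mu$, this remains true. If $X_k\ne Y_k$, the corresponding step produces $\tau\ge r\gamma^24^{-k}$, and $k-1$ active steps follow. Hence
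\begin{equation}
\tau_{\mathrm{final}}\ge\gamma^2(1-3\mu)^M=2^{-O(\ell\log\ell)}.
\label{eq:taufinal}
\end{equation}

\textit{Relative error.} Write $\zeta=\tau(1+e)$. Both orbits vanish until the first nonzero $\eta$, and there we set $e=0$. Afterwards $\tau>0$. We have $\zeta'-\tau'=r\tau[(1-2\tau)e-\tau e^2-2i\eta(1+e)]$ and $\tau'\ge r\tau(1-\tau)$. As long as $|e|\le1$, it follows that
\begin{equation}
|e'|\le\kappa(\tau)\,|e|+\ell\,(|e|^2+4\gamma),\qquad\kappa(\tau)=\frac{|1-2\tau|}{1-\tau}.
\label{eq:error}
\end{equation}
Here $\kappa\le\ell$ always, and $\kappa\le1$ for $\tau\le2/3$. A resting step outputs $\tau\le1/2$. So within a round, only the active steps and the first resting step can have $\kappa>1$.

We claim that the product of the factors $\kappa$ over a full round is at most one. This is clear if none exceeds one. Otherwise $\tau$ has exceeded $2/3$, and so the first resting step receives $\tau\in[\mu,1-\mu]$. A resting step squares $1-2\tau$. The last resting step therefore has
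\begin{equation*}
\kappa\le2(1-2\mu)^{2^{J-1}}\le2\exp(-\ell^2)\le\ell^{-\ell-1},
\end{equation*}
which compensates the at most $\ell+1$ large factors.

Any run of consecutive steps contains at most two incomplete rounds, so its factors have product at most $\ell^{2\ell+2}$. There are at most $2\ell^2$ steps in all. Iterating Eq.~\eqref{eq:error}, the error after step $j$ obeys
\begin{equation*}
|e_j|\le B\Bigl(\max_{i<j}|e_i|^2+4\gamma\Bigr).
\end{equation*}
Since $4\gamma=(2B)^{-2}$, induction gives $|e_j|\le1/(2B)\le1/2$ for all $j$.

At the end, $|1-\zeta|\le1-\tau+|e|\tau\le1-\tau/2$. By Eq.~\eqref{eq:taufinal}, squaring $1-\zeta$ a further $O(\ell\log\ell)$ times brings its modulus below $4^{-n}$, while the value for $x=y$ stays $1$. The total number of neurons is at most $M+\ell J+O(\ell\log\ell)$, as claimed.
\end{proof}

\begin{theorem}[Jastrow and graph states]
\label{thm:jastrow}
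Let $\sigma(z)=z^2$, fix $C\ge1$, and let $n$ be large. Suppose that
\begin{equation}
\psi(x,y)=\psi_A(x)\,\psi_B(y)\exp\sum_{j=1}^np_j(x)q_j(y),\qquad|p_j|,|q_j|\le n^C,
\end{equation}
where all functions are complex valued. Then $O_C(\sqrt{n\log n})$ neurons generate an $f$ with $|f-\psi|\le n^{-C}|\psi|$ everywhere. This order is optimal for the class.
\end{theorem}

A Jastrow state has this form with $p_j=x_j$ and $q_j=\sum_kJ_{jk}y_k$, where $J$ collects the couplings across the cut. For a graph state, $J$ is $i\pi$ times the adjacency matrix across the cut.

\begin{proof}
The real and imaginary parts of the exponent are each a sum of $2n$ products of real one-sided factors. Adding $n^C$ to every factor makes it nonnegative, at the cost of one-sided terms that we absorb into $\psi_A$ and $\psi_B$. Round the factors to multiples of $1/P$, with $P=\lceil n^{2C+2}\rceil$. Each of the two parts then equals $I/P^2+O(n^{-C-1})$, where
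\begin{equation*}
I=\sum_{j=1}^{2n}X_j(x)Y_j(y)
\end{equation*}
and the $X_j,Y_j$ are integers between $0$ and an integer $U=n^{O(1)}$. We first compute $I$ to within $O(1)$.

We use Kronecker substitution~\cite{GG}. Let $V=2nU^2$ and $B=V^2$. Split the indices into groups of size $k$, padding with zeros, and number each group from $0$. Form
\begin{equation*}
\vartheta=\sum_{\text{groups}}\Bigl(\sum_{j<k}X_jB^j\Bigr)\Bigl(\sum_{j<k}Y_jB^{-j-1}\Bigr)=\sum_{|l|<k}I_lB^{l-1}.
\end{equation*}
A product costs two neurons, since $4uv=(u+v)^2-(u-v)^2$, so this takes $O(n/k)$ neurons. The $I_l$ are integers in $[0,V]$, and $I_0=I$. Thus $0\le\vartheta\le B^k$, and modulo $1$ we have $\vartheta=I/B+O(V/B^2)$. Consequently
\begin{equation*}
e^{2\pi i\vartheta}=1+2\pi iI/B+O(1/B).
\end{equation*}

For complex $w$ and $N\ge4+|w|^2$ we have $(1+w/N)^N=e^w(1+O(|w|^2/N))$. Take $w=2\pi i\vartheta$, and let $N$ be the least power of two above $B^{2k+1}$. Then $O(k\log n)$ squarings produce $\omega=e^{2\pi i\vartheta}+O(1/B)$, and $B(\omega-1)/(2\pi i)=I+O(1)$.

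The exponent, of size $n^{O(1)}$, is now known to within $O(n^{-C-1})$. The same formula exponentiates it to relative error $O(n^{-C-1})$ with $O(\log n)$ squarings, and two more products supply $\psi_A$ and $\psi_B$. The total is $O(n/k+k\log n)$ neurons, and we take $k=\lceil\sqrt{n/\log n}\,\rceil$.

For optimality, take $x,y\in\{0,\dots,n-1\}^n$, $p_j=2\pi ix_j/n$, $q_j=y_j$ and $\psi_A=\psi_B=1$. This is a tensor power of the Fourier matrix, hence maximally entangled with rank $n^n$. Any $f$ as in the theorem has fidelity at least $1/2$ with it. So $R(m)\ge n^n/2$, and Eq.~\eqref{eq:volume} gives $m=\Omega(\sqrt{n\log n})$.
\end{proof}

We close with the two remaining claims of the main text.

\textit{Exact Bell pairs at logarithmic depth.} Let $\sigma(z)=z^2$. At depth $L$, Theorem~\ref{thm:height} requires $n\le H+1\le mL+1$, so $m=\Omega(n/\log n)$ when $L=O(\log n)$. Conversely, cut the strings into blocks of $\lfloor\frac14\log_2n\rfloor$ bits, and compute $t=\sum_j(X_j-Y_j)^2$ with $O(n/\log n)$ neurons. This is an integer between $0$ and $N=\lfloor n^{3/2}\rfloor$, so
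\begin{equation*}
\delta_{xy}=\prod_{a=1}^N(1-t/a).
\end{equation*}
Following Paterson and Stockmeyer~\cite{PS}, put $q=\lceil\sqrt{N+1}\,\rceil$ and write this polynomial as $\sum_{j<q}t^{qj}P_j(t)$ with $\deg P_j<q$. Computing $t^j$ and $t^{qj}$ for $j\le q$ by repeated doubling, and then the $q$ products, takes $O(n^{3/4})$ neurons and depth $O(\log n)$.

\textit{Nonpolynomial entire activations.} Let $\sigma$ be entire and not a polynomial. Fix $D\ge2$, and let $w=(x-y)/D$ for $x,y\in\{0,\dots,D-1\}$. Let $M(r)$ be the maximum of $|\sigma|$ on the disk of radius $r$, attained at $z_r$. The function
\begin{equation*}
\sigma\bigl(z_r(1-w^2)\bigr)/\sigma(z_r)
\end{equation*}
equals $1$ for $x=y$, and otherwise has modulus at most $M((1-D^{-2})r)/M(r)$. This ratio takes arbitrarily small values. If it did not, $M$ would grow polynomially, and $\sigma$ would be a polynomial by Liouville's theorem. Now choose $a$ with $\sigma''(a)\ne0$. Then
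\begin{equation*}
w^2=\lim_{\epsilon\to0}\frac{2\,[\sigma(a+\epsilon w)-\sigma(a)-\epsilon w\,\sigma'(a)]}{\epsilon^2\sigma''(a)},
\end{equation*}
where the affine terms can be supplied by the encoders. Two neurons thus approximate $\delta_{xy}$ arbitrarily well for every $D$, and $\E(2)=\infty$.

\end{document}
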